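# Optimal determinantal sampling designs of random size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix first order inclusion probabilities with an integer sum, and minimize the total variance of some nonnegative auxiliary variables over all determinantal sampling designs with Hermitian kernel. Loonis and Mary asked whether the solution is always of fixed size. We answer in the negative, with eleven units and equal probabilities. We then determine how random the size can be forced to be. On $N$ units, some optimal design always has a sample size of variance at most $\sqrt N/4$. For suitable unequal probabilities and at most $16\sqrt N$ auxiliary variables, this variance is at least $\sqrt N/4-9/4$ for every optimal design. With equal probabilities and no limit on the number of variables, the worst case remains of order $\sqrt N$ when the sampling fraction stays away from $0$, $1/2$ and $1$. When it equals $1/2$, a fixed size design is always optimal.

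## 1 Introduction

Before drawing a sample, a statistician usually knows some auxiliary variables on the whole population, and looks for a design that estimates their totals accurately. The determinantal sampling designs of Loonis and Mary (2015) suit this search well. They are indexed by a Hermitian matrix, the kernel, and the variance of a linear estimator is an explicit quadratic function of it. The design is of fixed size exactly when the kernel is a projection.

Loonis and Mary minimize the sum of these variances over the kernels with a given diagonal (their Problem 6.1). They show that a projection is optimal when the expected sample size is one and the variables are nonnegative, and that signed variables behave differently. For larger integer sizes, their numerical experiments with $N\le 40$ always returned projections. They leave open whether this is a general fact (their Section 6.2). Loonis (2023) has since parametrized the kernels with a given diagonal and made a conjecture on the optimum for one variable. To our knowledge, the question has remained open.

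In this article we answer it and measure how far the optimum can be from fixed size. Throughout, variables are nonnegative, and "optimal" refers to determinantal designs with the given first order inclusion probabilities.

- There is an equal probability problem with $N=11$ and expected size $4$ for which no projection is optimal. Four auxiliary variables are enough.
- Over all problems on $N$ units with integer expected size, the worst case for the smallest sample size variance of an optimal design lies between $\sqrt N/4-9/4$ and $\sqrt N/4$.
- Up to a shift, any sum of $r\ge2$ independent Bernoulli variables can be imposed as the size of all optimal samples, on $r^2+14r+14$ units.
- For equal probabilities $n/N$, a projection is always optimal if $N=2n$. The worst case is of order $\sqrt N$ if $n/N$ stays away from $0$, $1/2$ and $1$.

Section 2 gives the upper bound and the general tools. Section 3 presents the small example, Section 4 the sharp construction, and Section 5 the results for equal probabilities.

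## 2 Definitions and general properties

### 2.1 The optimization problem

Let $U$ be a population of size $N$ and let $\Pi\in(0,1)^U$. Denote by $\Theta(\Pi)$ the compact convex set of complex Hermitian matrices $K$ with $0\le K\le I$ and diagonal $\Pi$. The design $DSD(K)$ is the law of the random sample $\mathbb S$ such that $pr(A\subseteq\mathbb S)=\det K_{|A}$ for all $A\subseteq U$. For $z\in\mathbb R^U$,
$$
var\Big(\sum_{k\in\mathbb S}z_k\Big)=\sum_k z_k^2\,\Pi_k(1-\Pi_k)-2\sum_{k<l}z_kz_l|K_{kl}|^2. \tag{1}
$$

We absorb the fixed positive weights of the estimator into the auxiliary variables $z^1,\dots,z^Q\ge0$. The bias does not depend on $K\in\Theta(\Pi)$. Minimizing the sum of the mean square errors is therefore the following problem.

**Problem 2.1.** Maximize over $\Theta(\Pi)$ the function
$$
\Phi_W(K)=\sum_{k<l}W_{kl}|K_{kl}|^2,\qquad W_{kl}=\sum_{q=1}^Q z^q_kz^q_l .
$$

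Every family $W\ge0$ occurs: take for each pair $\{k,l\}$ the variable equal to $\sqrt{W_{kl}}$ on the pair and to $0$ elsewhere.

We write kernels as Gram matrices, $K_{kl}=v_k^*v_l$, and set
$$
M_k=v_kv_k^*,\qquad M_A=\sum_{k\in A}M_k\quad(A\subseteq U).
$$
Then $|K_{kl}|^2=tr(M_kM_l)$, and $K$ has the same nonzero eigenvalues as $M_U$. Hence $K\in\Theta(\Pi)$ iff $|v_k|^2=\Pi_k$ for all $k$ and $M_U\le I$. Changing the phase of a vector, or conjugating all the vectors, alters neither the moduli $|K_{kl}|$ nor the spectrum.

We will use the following case of the Schur–Horn theorem (Horn, 1954).

> **(SH)** A vector with entries in $[0,1]$ and sum $j+\theta$, where $j$ is an integer and $0\le\theta<1$, is the diagonal of a Hermitian matrix whose nonzero eigenvalues are $1$ ($j$ times) and $\theta$ (if $\theta>0$).

### 2.2 Sample size

By Theorem 7 of Hough et al. (2006), $\sharp\mathbb S$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$. Its variance is
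$$
\nu(K)=tr(K-K^2).
$$

**Definition 2.1 (Forced size variance).**
$$
\nu^*(\Pi)=\sup_{W\ge0}\ \min\{\nu(K): K\text{ maximizes }\Phi_W\text{ on }\Theta(\Pi)\}.
$$

A positive answer to the question of Loonis and Mary would give $\nu^*(\Pi)=0$ whenever $\sum_k\Pi_k$ is an integer. The next bound is the usual dimension count for extreme points of spectrahedra (Grone et al., 1990; Barvinok, 1995; Pataki, 1998).

**Proposition 2.1 (Upper bound).** *For all $\Pi$ and $W\ge0$, some optimal kernel has at most $\sqrt N$ eigenvalues in $(0,1)$. If all the $W_{kl}$ are positive, every optimal kernel has this property. In particular $\nu^*(\Pi)\le\sqrt N/4$.*

**Proof.** Let $K$ be optimal with $r>\sqrt N$ eigenvalues in $(0,1)$. The Hermitian matrices supported on the span of the corresponding eigenvectors form a real space of dimension $r^2>N$. One of them, $H\neq0$, has zero diagonal. For small $\epsilon>0$, both $K\pm\epsilon H$ belong to $\Theta(\Pi)$, and
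$$
\Phi_W(K+\epsilon H)+\Phi_W(K-\epsilon H)=2\Phi_W(K)+2\epsilon^2\Phi_W(H).
$$
This contradicts optimality if all the $W_{kl}$ are positive. In general it shows that both kernels are optimal, and one of them has a smaller $\nu$ than $K$. So an optimal kernel with minimal $\nu$ has $r\le\sqrt N$, and $\nu\le r/4$. $\square$

Extreme points of $\Theta(\Pi)$ that are not projections are well known (Grone et al., 1990). An analogous phenomenon, for linear criteria, appears in density functional theory (Lieb, 1983). This does not settle our question, because $\Phi_W$ involves only moduli, with nonnegative coefficients. For expected size one such extreme points exist, and yet a projection is always optimal.

### 2.3 Prescribing the optimal kernels

For $k\in U$, set
$$
\delta_k(K)=v_k^*(I-M_U)v_k=\Pi_k(1-\Pi_k)-\sum_{l\ne k}|K_{kl}|^2\ \ge0. \tag{2}
$$
This is the covariance between $1_{\{k\in\mathbb S\}}$ and $\sharp\mathbb S$. We call $k$ *saturated* if $\delta_k(K)=0$, that is, if $M_Uv_k=v_k$.

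**Definition 2.2 (Conforming kernel).** Let $K^0\in\Theta(\Pi)$, with matrices $M^0_k$, and let $F$ be a set of units saturated for $K^0$. A kernel $K\in\Theta(\Pi)$ *conforms* to $(K^0,F)$ if:

- (i) every unit of $F$ is saturated for $K$;
- (ii) $K_{fk}=0$ whenever $f\in F$, $k\in U$ and $K^0_{fk}=0$;
- (iii) $\sum_{f\in F}c_fM_f=0$ for every $c\in\mathbb R^F$ such that $\sum_{f\in F}c_fM^0_f=0$.

**Lemma 2.1 (Conforming kernels are the optimal ones).** *There exists $W\ge0$, vanishing on the pairs disjoint from $F$, whose optimal kernels are exactly those that conform to $(K^0,F)$.*

**Proof.** Let $\mathcal C$ be a basis of the space of vectors $c$ in (iii), and set
$$
\Psi(K)=\sum_{f\in F}\ \sum_{k:\,K^0_{fk}=0}tr(M_fM_k)+\sum_{c\in\mathcal C}tr\Big[\Big(\sum_{f\in F}c_fM_f\Big)^2\Big]. \tag{3}
$$
For $C>0$, the function $\Psi+C\sum_{f\in F}\delta_f$ is nonnegative. It vanishes exactly at the conforming kernels, which include $K^0$. It is an affine function of the $|K_{kl}|^2$, $k<l$, and involves only pairs that meet $F$. By (2), all its coefficients are nonpositive for large $C$. It is then a constant minus $\Phi_W$ with $W\ge0$. $\square$

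**Lemma 2.2 (Number of variables).** *Let $W\ge0$ vanish on the pairs disjoint from $F$, and suppose that $\nu(K)>a$ for all its optimal kernels. Then the same inequality holds for all optimal kernels of a problem with $\sharp F$ strictly positive variables.*

**Proof.** For $f\in F$, define
$$
z^f_f=\frac1\epsilon,\qquad z^f_l=\frac{\epsilon W_{fl}}2+\epsilon^2\quad(l\in F\setminus\{f\}),\qquad z^f_l=\epsilon W_{fl}+\epsilon^2\quad(l\notin F).
$$
As $\epsilon\to0$, we have $\sum_fz^f_kz^f_l\to W_{kl}$ for $k\ne l$. Every limit point of optimal kernels is therefore optimal for $W$, and we conclude by compactness. $\square$

## 3 A counterexample with eleven units

Let $N\in\{11,12\}$ and $\Pi_k=p=4/N$. The population consists of the set $F=\{1,2,3,4\}$ of vertices of a tetrahedron, the set $B$ of its six edges, and $N-10$ other units. To each edge $b$ we attach one variable. It equals $2$ on $b$, $3$ on the two endpoints of $b$, and $0$ elsewhere.

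**Theorem 3.1 (No optimal projection).** *For these six variables, no optimal determinantal design is of fixed size. The same is true for a suitable choice of four strictly positive variables.*

**Proof.** We have $W_{ij}=9$ for $i,j\in F$, and $W_{ib}=6$ for $i\in b$. The other coefficients vanish. Set
$$
A=tr\big[M_F(I-M_F-M_B)\big]\ge0,\qquad X=\sum_{b\in B}\ \sum_{i\in F\setminus b}|K_{ib}|^2 .
$$
Since $\sum_b\sum_{i\in b}|K_{ib}|^2=4p-tr(M_F^2)-A-X$, we get
$$
2\Phi_W(K)=48p-36p^2-E,\qquad E=3\,tr(M_F^2)+12A+12X .
$$

*A lower bound on $E$.* Let $\mu$ be the fourth largest eigenvalue of $M_F$. Then $M_F\ge\mu P$ for a projection $P$ of rank $4$. As $tr(M_F+M_B)=10p$, this gives $A\ge\mu(4-10p)\ge\mu p$. The Cauchy–Schwarz inequality for the three largest eigenvalues gives $3\,tr(M_F^2)\ge(4p-\mu)^2$. Thus $E\ge16p^2+4p\mu$, and $E=16p^2$ iff
$$
M_F=\tfrac{4p}3P_L,\qquad A=X=0, \tag{4}
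$$
where $P_L$ is the projection onto a space $L$ of dimension $3$.

*The bound is attained.* Let $L=\mathbf 1^\perp\subset\mathbb C^4$, where $\mathbf 1=(1,1,1,1)^T$, and put
$$
v_i=\sqrt{\tfrac{4p}3}\,\big(e_i-\tfrac14\mathbf 1\big),\qquad x_{ij}=\alpha(e_i-e_j)\quad(i<j),\qquad \alpha^2=\frac{3-4p}{12}. \tag{5}
$$
The Gram matrix $G$ of the six vectors $(e_i-e_j)/2$ is a projection with diagonal $1/2$. Let $(y_b)_{b\in B}$ be the columns of $\beta(I-G)$, where $\beta^2=(10p-3)/3\in(0,1)$. Set $v_b=(x_b,y_b)\in L\oplus\mathbb C^B$. Then $|v_b|^2=p$ and $M_F+M_B=I_L\oplus\beta^2(I-G)$. Give each remaining unit a vector of squared norm $p$ orthogonal to all the others. The resulting kernel lies in $\Theta(\Pi)$ and satisfies (4).

*No projection satisfies (4).* Suppose that one does. The matrix $\frac3{4p}K_{|F}$ is a projection of rank $3$ with diagonal $3/4$. After a change of phases it is $I-\frac14\mathbf{11}^*$, so we may take the $v_i$ as in (5).

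Write $v_b=x_b+y_b$ with $x_b\in L$ and $y_b\perp L$. From $X=0$ and a change of phases, $x_{ij}=\alpha_{ij}(e_i-e_j)$ with $\alpha_{ij}\ge0$. From $A=0$, the matrix $M_F+M_B$ fixes every vector of $L$. Hence
$$
\sum_bx_bx_b^*=\big(1-\tfrac{4p}3\big)P_L,\qquad\sum_by_bx_b^*=0 .
$$
The off-diagonal entries of the first identity give $\alpha_{ij}=\alpha$. All the $y_b$ therefore have squared norm $\beta^2/2>0$. Setting $y_{ji}=-y_{ij}$, the second identity reads $\sum_{j\ne i}y_{ij}=0$ for each $i$.

Since $K$ has rank $4$, the $y_b$ lie on one complex line, and we regard them as complex numbers. Three complex numbers with equal moduli and zero sum have the same cube. So $c_i=y_{ij}^3\ne0$ does not depend on $j$, and $c_i=-c_j$ for all $i\neq j$. This is impossible on three vertices.

The last assertion follows from Lemma 2.2 with $a=0$. $\square$

The final step is the known fact that a non-bipartite cubic graph has no flow with values in the unit circle (see Thomassen, 2014).

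## 4 Constructing optimal designs with a prescribed sample size distribution

To reach the bound of Proposition 2.1, almost all the inclusion probabilities must serve to determine the non-projection part of the kernel. We use $s^2$ units for this purpose, and hold them in place with about $12s$ saturated units.

Throughout this section, $s\ge3$, $m=2s-1$, $\tau=1/(16m)$, and $\omega$ is a primitive cube root of unity. In $\mathbb C^s$, with $\mathbf 1=(1,\dots,1)^T$ and $J=\mathbf{11}^*$, we set
$$
R=\tfrac78I+\tau J,\qquad h_i=\frac{\mathbf 1-(1+\omega)e_i}{\sqrt s}.
$$
Note that $0<R<I$ and $|h_i|=1$.

### 4.1 A rigid family of vectors

Constraining vectors by finitely many relations is an idea familiar from Kochen and Specker (1967). We need a version whose size is linear in the dimension.

**Lemma 4.1 (Rigid family).** *Let $\sharp F\ge12s+1$. There are nonzero vectors $(v^0_f)_{f\in F}$ in $\mathbb C^s$, including multiples of all the $e_i$ and $h_i$, with $M^0_F=R$ and the following property.*

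*Let $(v_f)_{f\in F}$ have the same norms, satisfy every orthogonality relation that $(v_f^0)$ satisfies, and satisfy (iii). Then, possibly after conjugation, its span has an orthonormal basis in which $M_F=R$ and the counterparts of $e_i$ and $h_i$ are multiples of $e_i$ and $h_i$.*

**Proof.** Indices are taken modulo $s$. Start with the $3s+1$ unit vectors
$$
e_i,\qquad h_i,\qquad d_i=\frac{e_i-e_{i+1}}{\sqrt2},\qquad g=\frac{\mathbf 1}{\sqrt s}.
$$
For each of the $4s$ pairs
$$
(a,b)=(g,e_i),\quad(h_i,e_i),\quad(h_i,d_i),\quad(h_i,h_{i+1}), \tag{6}
$$
add two orthonormal vectors $a_+,a_-$ such that
$$
aa^*+bb^*=(1+|a^*b|)\,a_+a_+^*+(1-|a^*b|)\,a_-a_-^*. \tag{7}
$$
Multiply these $11s+1$ vectors by a small positive constant, so that $R$ minus the sum of their matrices $M_f^0$ is positive definite. This difference is a sum of any prescribed number, at least $s$, of positive matrices of rank one. These provide the remaining vectors.

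Now let $(v_f)$ be as in the statement, and write $a'$ for the normalized counterpart of $a$. The relations (7) and $a_+\perp a_-$ hold for the counterparts. Taking Frobenius norms shows that $|a'^*b'|=|a^*b|$ for all the pairs (6).

The $e_i'$ are orthonormal. Let $L$ be their span. Since $|g'^*e_i'|^2=1/s$ for all $i$, the vector $g'$ lies in $L$. We adjust the phases of the $e_i'$ so that $g'=g$ in this basis. The relation $M^0_F=\frac78\sum_ie_ie_i^*+\tau s\,gg^*$ is of type (iii). Hence $M_F=R$ on $L$ and $M_F=0$ on $L^\perp$, so all the $v_f$ lie in $L$.

The vector $d_i'$ is orthogonal to $g$ and to $e_j$ for $j\ne i,i+1$. It is thus a multiple of $d_i$. The vector $h_i'$ is orthogonal to $d_j$ for $j\neq i-1,i$, so its coordinates other than the $i$-th are equal. The pair $(h_i,e_i)$ then gives, up to a phase,
$$
h_i'=\frac{\mathbf 1+(\zeta_i-1)e_i}{\sqrt s},\qquad|\zeta_i|=1 .
$$
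The pair $(h_i,d_i)$ gives $|\zeta_i-1|=1$, that is, $\zeta_i\in\{-\omega,-\overline\omega\}$. The pair $(h_i,h_{i+1})$ shows that $s-2+\overline{\zeta_i}+\zeta_{i+1}$ has modulus $s-1$. Its real part is $s-1$, so $\zeta_i=\zeta_{i+1}$. After conjugation if necessary, all the $\zeta_i$ equal $-\omega$. $\square$

### 4.2 The construction

Let $B=\{1,\dots,s\}^2$, and define
$$
u_{ij}=\omega e_i+e_j,\quad\varepsilon_{ij}=1\quad(i\ne j),\qquad u_{ii}=\sqrt m\,e_i,\quad\varepsilon_{ii}=-1 .
$$
Since $\omega+\overline\omega=-1$,
$$
\sum_{i\ne j}u_{ij}u_{ij}^*=mI-J,\qquad\sum_iu_{ii}u_{ii}^*=mI. \tag{8}
$$

The $s^2$ matrices $u_bu_b^*$ form a real basis of the Hermitian matrices. Indeed, for $i\ne j$ the $(i,j)$ entry of $\sum_bc_bu_bu_b^*$ is $c_{ij}\omega+c_{ji}\overline\omega$. If the sum vanishes, then $c_{ij}=0$ for $i\ne j$, and then $c_{ii}=0$. Bases of this kind are standard in quantum tomography (Caves et al., 2002).

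**Proposition 4.1 (Rigid spectrum).** *Let $r=s-1$, let $\lambda_1,\dots,\lambda_r\in[0,1]$, and let $\sharp F\ge12s+1$. There is a kernel $K^0$ on $U=F\cup B$, with diagonal in $(0,1)$, such that:*

1. *the units of $F$ are saturated, and $K^0_{bb}\le\frac1{16}+\frac12\max_i\lambda_i$ for $b\in B$;*
2. *every kernel conforming to $(K^0,F)$ has eigenvalues $1$ ($s$ times), $\lambda_1,\dots,\lambda_r$, and zeros.*

**Proof.** Let $\Lambda$ be a Hermitian matrix of order $s$ with $\Lambda\mathbf 1=0$ and with eigenvalues $\lambda_1,\dots,\lambda_r$ on $\mathbf 1^\perp$. Put $T_0=(\Lambda/2m)^{1/2}$. In $\mathbb C^s\oplus\mathbb C^s$, place the vectors of Lemma 4.1 in the first summand, and set
$$
v^0_b=\big(\sqrt\tau\,u_b,\ \varepsilon_bT_0u_b\big),\qquad b\in B .
$$
By (8) and $T_0J=0$, the diagonal blocks of $M^0_U$ are
$$
R+\tau(2mI-J)=I\qquad\text{and}\qquad T_0(2mI-J)T_0=\Lambda .
$$
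The off-diagonal block is $-\sqrt\tau\,T_0J=0$. Thus $M^0_U=I\oplus\Lambda$. Point 1 follows, since $|u_b|^2\le m$. The diagonal lies in $(0,1)$ by point 1 and $R<I$.

Let $K$ conform to $(K^0,F)$. By Lemma 4.1, after conjugating all the vectors if necessary, we identify the span $L$ of $(v_f)_{f\in F}$ with $\mathbb C^s$. Write $v_b=x_b+y_b$ with $x_b\in L$ and $y_b\perp L$. By (i), $M_U$ fixes every vector of $L$. Hence
$$
\sum_bx_bx_b^*=I-R=\tau\sum_bu_bu_b^*,\qquad\sum_by_bx_b^*=0. \tag{9}
$$

By (ii), $x_{ij}$ is orthogonal to $e_k$ for $k\ne i,j$, and also to $h_i$ when $i\ne j$. So each $x_b$ is a multiple of $u_b$. The $u_bu_b^*$ are linearly independent, so (9) gives $x_b=\sqrt\tau\,u_b$ after a change of phases. As $K$ and $K^0$ have the same diagonal,
$$
|y_b|^2=|T_0u_b|^2\qquad(b\in B). \tag{10}
$$

Define a linear map $T:\mathbb C^s\to L^\perp$ by $Tu_{ii}=-y_{ii}$. Then $\sum_i|y_{ii}|^2=m\,tr(T^*T)$, and the second identity in (9) becomes $\sum_{i\ne j}y_{ij}u_{ij}^*=mT$. Expanding the squares and using (8),
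$$
\sum_{i\ne j}|y_{ij}-Tu_{ij}|^2=\sum_{i\ne j}|y_{ij}|^2-2m\,tr(T^*T)+m\,tr(T^*T)-|T\mathbf 1|^2 .
$$
Together with (10) and (8), this yields
$$
\sum_{i\ne j}|y_{ij}-Tu_{ij}|^2+|T\mathbf 1|^2=\sum_b\varepsilon_b|y_b|^2=\sum_b\varepsilon_b|T_0u_b|^2=-|T_0\mathbf 1|^2=0. \tag{11}
$$

Therefore $y_b=\varepsilon_bTu_b$ for all $b$, and $T\mathbf 1=0$. By (10), $T^*T-T_0^2$ is orthogonal to every $u_bu_b^*$, so it vanishes. Finally $M_U=I_L\oplus2m\,TT^*$, and $2m\,TT^*$ has the same nonzero eigenvalues as $2m\,T^*T=\Lambda$. $\square$

Identity (11) plays the part of a positive semidefinite stress in rigidity theory (Connelly, 1982).

**Theorem 4.1 (Prescribed sample size distribution).** *Let $r\ge2$, $\lambda_1,\dots,\lambda_r\in[0,1]$ and $N\ge r^2+14r+14$. There exist inclusion probabilities and nonnegative auxiliary variables on $N$ units such that, under every optimal determinantal design, $\sharp\mathbb S-(r+1)$ is distributed as a sum of independent Bernoulli variables with parameters $\lambda_1,\dots,\lambda_r$.*

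**Proof.** With $s=r+1$, we have $s^2+12s+1=r^2+14r+14$. Apply Proposition 4.1 with $\sharp F=N-s^2$, and then Lemma 2.1. $\square$

**Corollary 4.1 (The upper bound is sharp).** *For every $N\ge2$, there exist inclusion probabilities with an integer sum, and at most $16\sqrt N$ strictly positive variables, such that every optimal determinantal design satisfies*
$$
\frac{\sqrt N}4-\frac94\ \le\ var(\sharp\mathbb S)\ \le\ \frac{\sqrt N}4 .
$$

**Proof.** The upper bound is Proposition 2.1. The lower bound is trivial for $N\le81$. Otherwise, let $r$ be the largest even integer not exceeding $\sqrt N-7$, and take all $\lambda_i=1/2$ in Theorem 4.1. The expected size $r+1+r/2$ is an integer, and the variance is $r/4>(\sqrt N-9)/4$. Lemma 2.2 applies with $\sharp F=N-(r+1)^2<16\sqrt N$. $\square$

## 5 Equal probability sampling designs

We now take $\Pi_k=n/N$ for all $k$, where $0<n<N$ is an integer.

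### 5.1 Sampling fraction one half

**Theorem 5.1 (Strata of size two are optimal).** *Let $N=2n$. For any nonnegative auxiliary variables, some optimal determinantal design splits $U$ into pairs and draws one unit independently from each pair. In particular $\nu^*(\Pi)=0$.*

**Proof.** Let $K\in\Theta(\Pi)$ and put $\xi_{kl}=4|K_{kl}|^2\ge0$. By (2), $\sum_{l\ne k}\xi_{kl}\le1$ for every $k$.

If $\sharp A$ is odd, the integer variable $\sharp(\mathbb S\cap A)$ has a half-integer mean, and hence a variance of at least $1/4$. By (1), this means
$$
\sum_{\{k,l\}\subseteq A}\xi_{kl}\le\frac{\sharp A-1}2 .
$$
By the theorem of Edmonds (1965), these inequalities define the convex hull of the indicator vectors of matchings. So $4\Phi_W(K)$ is at most the largest $W$-weight of a matching. Since $W\ge0$ and $N$ is even, a perfect matching attains this weight. The kernel with one block $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ on each of its pairs is then optimal. $\square$

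### 5.2 Other sampling fractions

**Theorem 5.2 (Equal probabilities).** *Let $D=\min(n,\ N-n,\ |N-2n|)$. Then*
$$
\nu^*(\Pi)\ge\frac{\sqrt D}{40}-\frac34 .
$$
*In particular, $\nu^*(\Pi)$ is of exact order $\sqrt N$ when $N\to\infty$ and $n/N$ stays away from $0$, $1/2$ and $1$.*

The proof imitates units of arbitrary probabilities by groups of units of equal probability. It uses two lemmas, valid for any $\Pi$.

An *$F$-penalty* is an affine function of the $|K_{kl}|^2$, $k<l$, whose coefficients are nonpositive on the pairs disjoint from $F$.

**Lemma 5.1 (Successive minimization).** *Suppose that the set $\Theta_0$ of kernels in $\Theta(\Pi)$ for which all units of $F$ are saturated is nonempty. Let $\Psi_1,\Psi_2$ be $F$-penalties. Let $\Theta_1$ be the set of minimizers of $\Psi_1$ on $\Theta_0$, and $\Theta_2$ the set of minimizers of $\Psi_2$ on $\Theta_1$. Then $\nu^*(\Pi)\ge\min_{\Theta_2}\nu$.*

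**Proof.** Let $\Psi,\Psi'$ be continuous on a compact set. Let $x_C$ minimize $C\Psi+\Psi'$, and let $x$ minimize $\Psi'$ among the minimizers of $\Psi$. Then
$$
0\le C\big(\Psi(x_C)-\Psi(x)\big)\le\Psi'(x)-\Psi'(x_C).
$$
So every limit point of $x_C$, as $C\to\infty$, also minimizes $\Psi'$ among the minimizers of $\Psi$.

Let $a<\min_{\Theta_2}\nu$. By this remark, we can fix $C_1>0$ such that $\nu>a$ at all minimizers of $C_1\Psi_1+\Psi_2$ on $\Theta_0$. By the same remark, for large $C_0$ we have $\nu>a$ at all minimizers on $\Theta(\Pi)$ of
$$
C_0\sum_{f\in F}\delta_f+C_1\Psi_1+\Psi_2 .
$$
By (2), for large $C_0$ this function is a constant minus $\Phi_W$ with $W\ge0$. $\square$

**Lemma 5.2 (Replacing units by groups).** *Let $\Pi'$ be defined on a population partitioned into groups $(G_k)_{k\in U}$. If $\sum_{a\in G_k}\Pi'_a$ has fractional part $\Pi_k$ for every $k$, then $\nu^*(\Pi')\ge\nu^*(\Pi)$.*

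**Proof.** Write $\sum_{a\in G_k}\Pi'_a=n_k+\Pi_k$, and fix $W\ge0$ on $U$. We apply Lemma 5.1 with $F=\emptyset$ and
$$
\Psi_1=\sum_ktr\big(M_{G_k}-M_{G_k}^2\big),\qquad\Psi_2=-\sum_{k<l}W_{kl}\,tr\big(M_{G_k}M_{G_l}\big).
$$
By strict concavity of $x(1-x)$, the $k$-th term of $\Psi_1$ is at least $\Pi_k(1-\Pi_k)$. Equality holds iff $M_{G_k}=P_k+\tilde v_k\tilde v_k^*$, where $P_k$ is a projection of rank $n_k$, $P_k\tilde v_k=0$ and $|\tilde v_k|^2=\Pi_k$.

Suppose that equality holds for all $k$. Since $\sum_kM_{G_k}\le I$, the range of $P_k$ is orthogonal to the vectors of the other groups. The Gram matrix $\tilde K$ of the $\tilde v_k$ therefore belongs to $\Theta(\Pi)$, and
$$
\nu(K)=\nu(\tilde K),\qquad\Psi_2(K)=-\Phi_W(\tilde K).
$$
Conversely, every $\tilde K\in\Theta(\Pi)$ arises in this way: place the $P_k$ in new orthogonal directions and apply (SH) in each group. So $\Theta_2$ corresponds exactly to the optimal kernels for $(\Pi,W)$. It remains to take the supremum over $W$. $\square$

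**Proof of Theorem 5.2.** We may assume $D\ge900$. Let $s\ge3$ be the largest odd integer with $100s^2\le D$. It suffices to prove that $\nu^*(\Pi)\ge(s-1)/4$.

*Step 1: choice of a base probability.* Let $\|x\|$ be the distance from $x$ to the integers. One of $\|n/N\|$ and $\|2n/N\|$ lies in $[D/N,1/3]$. Its largest multiple not exceeding $1/3$ is a number $p\in(1/6,1/3]$. Thus $\|\ell n/N\|=p$ for some positive integer $\ell\le N/D$.

The map $K\mapsto I-K$ preserves $\Phi_W$ and $\nu$. Replacing $n$ by $N-n$ if necessary, we may assume that $\ell n/N$ has fractional part $p$.

*Step 2: giving probability $p$ to the units outside $F$.* Take $(K^0,F)$ from Proposition 4.1, with $\sharp F=12s+1$ and all $\lambda_i=1/2$. Its trace is an integer, and $K^0_{bb}\le5/16<2p$ on $B$. For each $b\in B$, choose a new unit vector $\eta_b$ orthogonal to everything else. Replace $v_b^0$ by the three vectors
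$$
\frac{v^0_b}{\sqrt2}\pm\sqrt{p-K^0_{bb}/2}\ \eta_b,\qquad\sqrt{1-2p+K^0_{bb}}\ \eta_b ,
$$
and add the third one to $F$. The first two, which we call twins, have squared norm $p$. The three matrices sum to $M_b^0+\eta_b\eta_b^*$. So we obtain a kernel for which the enlarged set $F$ is saturated.

Consider a kernel conforming to this new pair, and let $\eta'_b$ be the normalized counterpart of the third vector. It is saturated, and orthogonal to all the other vectors except the twins. It is therefore fixed by the sum of the three matrices. As the third vector has norm less than $1$, it follows that $\eta_b'$ lies in the span of the twins. The sum of the three matrices thus has rank at most $2$, and equals $\eta_b'\eta_b'^*+\tilde v_b\tilde v_b^*$, where $\tilde v_b$ lies in the span of the twins and $|\tilde v_b|^2=K^0_{bb}$.

The $\tilde v_b$ and the vectors of the original set $F$ define a kernel that conforms to $(K^0,F)$. The removed directions $\eta'_b$ carry only eigenvalues $1$. So every kernel conforming to the new pair has $\nu=(s-1)/4$.

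Finally, replace each vector $v$ of the enlarged $F$ by six copies of $v/\sqrt6$. By (iii), the copies have the same matrix in any conforming kernel, and can be merged again.

We have obtained a pair $(K^1,F^1)$ on a population $U^1=F^1\cup B^1$, with vectors $v^1_k$, such that:

- $tr(K^1)$ is an integer, $K^1_{bb}=p$ on $B^1$, and $0<K^1_{ff}<p$ on $F^1$;
- every conforming kernel has $\nu=(s-1)/4$;
- $N':=\sharp B^1+3\,\sharp F^1=2s^2+18(s^2+12s+1)\le100s^2\le D$.

*Step 3: giving probability $p$ to the saturated units.* Replace each $f\in F^1$ by three units $f0,f+,f-$ of probability $p$. Add a set $Z$ of $N-\ell N'\ge0$ units of probability $n/N$. The resulting vector $\Pi^2$ has an integer sum, by Step 1. Let $F^2$ be the set of all its units outside $B^1$, and put $t_f=1-K^1_{ff}/p\in(0,1)$. Our first $F^2$-penalty is
$$
\Psi_1=\sum_{f\in F^1}\Big[\,|K_{f+,f-}|^2-2t_f\big(|K_{f0,f+}|^2+|K_{f0,f-}|^2\big)\Big].
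$$

If $|K_{f+,f-}|=p\rho$, the two largest eigenvalues of $M_{f+}+M_{f-}$ are $p(1\pm\rho)$. The term of index $f$ is therefore at least
$$
p^2\big[\rho^2-2t_f(1+\rho)\big]\ge-p^2(t_f^2+2t_f).
$$
This last value is reached iff $\rho=t_f$ and $v_{f0}$ is a top eigenvector. Equivalently,
$$
\tilde M_f:=M_{f+}+M_{f-}-(1+t_f)M_{f0}=\tilde v_f\tilde v_f^*,\qquad\tilde v_f\perp v_{f0},\qquad|\tilde v_f|^2=K^1_{ff}. \tag{12}
$$

For $b\in B^1$, set $\tilde v_b=v_b$ and $\tilde M_b=M_b$. The sum of all the matrices $M_k$ is $\tilde M+M'$, where
$$
\tilde M=\sum_{k\in U^1}\tilde M_k,\qquad M'=\sum_{f\in F^1}(2+t_f)M_{f0}+M_Z .
$$
Let $\Psi_2$ be the sum of $tr(\tilde MM')$ and of the expression (3) for $(K^1,F^1)$, evaluated at the matrices $\tilde M_k$. It involves only pairs that meet $F^2$, so it is an $F^2$-penalty. It is nonnegative when (12) holds for all $f$.

We claim that one kernel saturates $F^2$, satisfies (12) for all $f$, and has $\Psi_2=0$. Consider the numbers $3p-K^1_{ff}$ for $f\in F^1$, and $n/N$ for $z\in Z$. They lie in $(0,1)$ because $p\le1/3$. Their sum is $\sum_k\Pi^2_k-tr(K^1)$, an integer. By (SH), they are the squared norms of vectors $a_f,a_z$ whose Gram matrix is a projection. Take these vectors orthogonal to all the $v^1_k$, and put
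$$
v_{f0}=\frac{a_f}{\sqrt{2+t_f}},\qquad v_{f\pm}=\frac{\sqrt{1+t_f}\;v_{f0}\pm v^1_f}{\sqrt2},\qquad v_b=v^1_b,\qquad v_z=a_z .
$$
The squared norms are those prescribed by $\Pi^2$. Moreover $\tilde v_k=v^1_k$, and $M'$ is the projection onto the span of the $a_f$ and $a_z$. This proves the claim.

It follows that every kernel $K$ in the set $\Theta_2$ of Lemma 5.1 satisfies (12) and $\Psi_2=0$. In particular, $\tilde M$ and $M'$ have orthogonal ranges. Each $\tilde v_f$ is a combination of the saturated vectors $v_{f\pm}$, so it is fixed by $\tilde M+M'$, and hence by $\tilde M$. The Gram matrix $\tilde K$ of the $\tilde v_k$ thus satisfies (i). It satisfies (ii) and (iii) because $\Psi_2=0$. So it conforms to $(K^1,F^1)$, and
$$
\nu(K)=\nu(\tilde K)+tr(M'-M'^2)\ge\frac{s-1}4 .
$$
Lemma 5.1 gives $\nu^*(\Pi^2)\ge(s-1)/4$.

*Step 4: conclusion.* Replace each of the $N'$ units outside $Z$ by $\ell$ units of probability $n/N$. The population now has $N$ units, all of probability $n/N$. By Lemma 5.2, $\nu^*(\Pi)\ge\nu^*(\Pi^2)\ge(s-1)/4$. The matching upper order is Proposition 2.1. $\square$

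These results concern exact optimizers. Whenever no projection is optimal, compactness shows that the best fixed size determinantal design has a strictly larger total variance, but we have not estimated the difference. Nor do we determine the least number of variables for which this can happen; Theorem 3.1 shows that it is at most four.
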